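# When is a stable neural stack a stack?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stogin, Mali and Giles showed that a recurrent network with their sigmoid stack, the nnPDA, can follow a pushdown automaton indefinitely without accumulating error. We ask for the converse: must a stable nnPDA be a pushdown automaton? The answer depends on the gain $H$ of the sigmoid and on the least weight $q<1$ that the controller gives to its preferred stack operation. For convex stack operations we determine it for every $H$ and $q$. If $H\le4$, stable networks recognize exactly the regular languages. If $H>4$, there is an explicit threshold $q_c(H)$. For $q\ge q_c(H)$ they recognize exactly the deterministic context-free languages, whatever the controller. For $q<q_c(H)$ they are equivalent to one-dimensional iterative arrays, up to a constant factor in time. In particular, one neural stack can stably multiply integers on-line in linear time, which no multitape Turing machine can do.

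**Keywords:** neural stack, stability, deterministic context-free languages, iterative arrays, front pinning.

## 1 Introduction

The automata of the Chomsky hierarchy differ in their memory. A finite control alone gives the regular languages. A deterministic control with one stack gives the deterministic context-free languages, and a second stack gives all recursively enumerable languages. Stack-augmented recurrent networks are built on the expectation that a differentiable stack places a network on the middle level.

Stogin, Mali and Giles (2020) proved half of this expectation. Their stack blends push, no-op and pop with three weights, which we call *gates*, and then passes every cell through a sigmoid of gain $H$. If $H$ is large and the gates are nearly discrete, it stays close to a discrete stack forever. A trained controller, however, need not choose nearly discrete gates. If it tolerates noise on inputs of every length, must it still be a pushdown automaton?

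Consider $H=8$ and a single 1 on top of a stack of 0s. If the controller repeatedly gives weight $0.9$ to no-op and $0.1$ to pop, the 1 survives forever. With weights $0.8$ and $0.2$ it is erased within ten steps. Both outcomes tolerate noise. Since the same gates act at every depth, the second outcome lets the controller rewrite buried cells without popping them.

We determine exactly how much this adds. Say that a network has *confidence* $q$ if its gates are nonnegative, sum to one, and always give some operation weight at least $q$. There are three regimes.

- If $H\le4$, stable networks recognize exactly the regular languages.
- If $H>4$ and $q\ge q_c(H)$, they recognize exactly the deterministic context-free languages.
- If $H>4$ and $q<q_c(H)$, they recognize exactly the recursively enumerable languages. Their running times are those of iterative arrays, up to constant factors.

For example, $q_c(8)\approx0.837$. The upper bounds allow any controller, any stack width, and analog pushes and readings. The lower bounds use the original nnPDA equations with one stack of width two.

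## 2 Related Work

The blend of three shifts comes from Joulin and Mikolov (2015), whose stack has no sigmoid in its buried cells. Kaszás, Roy and Murray (2026) show that, with bounded action logits, that stack retrieves a token of age $n$ with weight only $O(n^{-1/2})$. The closest work to ours is Stogin et al. (2020), who simulate a pushdown automaton with one sigmoid stack and a Turing machine with two. Other Turing simulations use unbounded precision (Siegelmann and Sontag, 1995) or two growing memory modules (Chung and Siegelmann, 2021). DuSell and Chiang (2023) show that a different architecture, the nondeterministic stack RNN, recognizes all finite intersections of context-free languages. Their result does not address noise. We know of no earlier converse for the sigmoid stack.

Casey (1996) and Maass and Orponen (1998) showed that noise restricts bounded finite-dimensional networks to regular languages. We use their principle that a noise-tolerant computation can be discretized. Our encoding of finite controls follows Omlin and Giles (1996).

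Pinning of fronts in bistable lattices is classical (Keener, 1987). The curve $q_c$ bounds the zero-velocity region of the one-way lattice studied by Carretero-González, Arrowsmith and Vivaldi (2000). What is new here is that this curve separates two models of computation.

We also borrow contraction in Hilbert's metric (Birkhoff, 1957), dual-rail monotone circuits (Goldschlager, 1977), simulation through one-way cellular automata (see Ollinger, 2009), and the removal of central control from iterative arrays (Seiferas, 1977).

## 3 Vector Representation of a Stack Network

We define the stack in §3.1 and stable recognition in §3.2. An example in §3.3 leads to the threshold, and §3.4 represents finite controls by tensors.

### 3.1 The stack

Write $h_H(z)=1/(1+e^{-Hz})$.

**Definition 3.1** *(Differentiable stack, after Stogin et al.)* A stack of width $m$ is a sequence of cells $K_0,K_1,\ldots\in[0,1]^m$. Given gates $p_+$, $p_-$ and $p_0=1-p_+-p_-$, and a pushed vector $K_{-1}=C\in[0,1]^m$, it is updated componentwise by
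$$K_i'=h_H\left(p_+K_{i-1}+p_0K_i+p_-K_{i+1}-\tfrac12\right),\qquad i\ge0.$$

The stack starts at zero and is updated at every depth $i$. After $t$ steps all cells of depth at least $t$ are equal, so finite storage suffices.

We work with the centered variables $x=2K-1$, whose scalar components we call *entries*. The update becomes
$$x_i'=f(p_+x_{i-1}+p_0x_i+p_-x_{i+1}),\qquad f(z)=\tanh(gz),\quad g=H/4. \tag{1}$$
Gates are *convex* if all three are nonnegative. In that case (1) is monotone and $g$-Lipschitz in the supremum norm.

When $g>1$, the map $f$ has a unique positive fixed point $\mu$. It attracts $(0,1]$, and $f'(\mu)<1$.

### 3.2 The network

**Definition 3.2** *(Stack network)* A stack network has a stack, a state $Q\in[0,1]^n$ with a fixed initial value, and a one-way head on the input, which ends with an endmarker. Its *controller* is any function taking $Q$, $K_0$ and the scanned symbol to the next state and to $p_+,p_-,C$.

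Two sets of state coordinates are designated. After a step, the head advances if the first set has sum above $1/2$, unless it is on the endmarker. The network accepts if the head is on the endmarker and the second set has sum above $1/2$.

**Definition 3.3** *(nnPDA)* Let $R=(K_0,\,1-\|K_0\|_\infty)$. An nnPDA is a stack network in which, for each input symbol, $p_+$, $p_-$ and the components of $C$ are bilinear forms in $(Q,R)$, and $Q_i'=h_H(B_i(Q,R)-\frac12)$ for bilinear forms $B_i$.

These are the equations of Stogin et al. with arbitrary weights. We let the head wait, as it does in a general pushdown automaton.

**Definition 3.4** *(Stable recognition)* In an *$\epsilon$-run*, every state coordinate and every stack entry may be changed by at most $\epsilon$ after every step, within its range. A network *stably recognizes $L$ with confidence $q$* if, for some $\epsilon>0$, every $\epsilon$-run on every word $w$ satisfies the following.

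- Its gates are convex, $\max(p_+,p_0,p_-)\ge q$, and $C\in[0,1]^m$ at every step.
- It accepts if and only if $w\in L$.

The network runs in time $T$ if acceptance takes at most $T(|w|)$ steps. For $1/3\le q<1$, let $\mathcal L(H,q)$ be the class of languages so recognized at gain $H$.

### 3.3 An example

Let $g>1$, place one entry $\mu$ above a stack of entries $-\mu$, and repeat the gates $(p_+,p_0,p_-)=(0,q,1-q)$. Only the top entry changes. It follows the increasing map
$$\varphi_q(u)=f(qu-(1-q)\mu).$$
We have $\varphi_q(u)\ge u$ exactly when $q\ge(\mu+f^{-1}(u))/(\mu+u)$.

**Definition 3.5** *(Critical confidence)* For $H>4$, let
$$q_c(H)=\min_{0\le u\le\mu}\frac{\mu+f^{-1}(u)}{\mu+u},$$
and let $\alpha$ be a minimizer.

If $q\ge q_c$, the top entry never falls below $\alpha$. If $q<q_c$, then $\varphi_q(u)<u$ on the compact interval $[0,\mu]$, so the top entry eventually becomes negative and stays negative.

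**Lemma 3.6** *We have $0<\alpha<\mu$, $\frac12<q_c<1$, and*
$$\varphi_{q_c}(\alpha)=\alpha,\qquad gq_c(1-\alpha^2)=1,\qquad g(1-\alpha\mu)<1.$$

*Proof.* The ratio in Definition 3.5 equals 1 at both endpoints. In between it lies in $(\frac12,1)$, because $0<f^{-1}(u)<u$. So $\alpha$ is interior. The first identity restates the definition, and the second says that the derivative of the ratio vanishes at $\alpha$.

Put $z=f^{-1}(\alpha)$. Then $g=(\mu+\alpha)/((\mu+z)(1-\alpha^2))$. Expanding shows that $g(1-\alpha\mu)<1$ is equivalent to $\alpha(1-\mu^2)<z(1-\alpha^2)$. Multiply by $g/\alpha$ and use $g=\operatorname{artanh}(\mu)/\mu$. The inequality becomes $\psi(\mu)<\psi(\alpha)$, where $\psi(u)=(1-u^2)\operatorname{artanh}(u)/u$. It holds because $\psi(\tanh y)=2y/\sinh 2y$ is decreasing. ∎

### 3.4 Finite controls

The lower bounds for $H>4$ will be programmed in an idealized model.

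**Definition 3.7** *(Sign automaton)* A sign automaton is a deterministic finite control with a one-way input head and a stack of width one, initially $-\mu$ everywhere. Each state prescribes convex gates and a pushed value. In some states the transition also depends on the sign of $x_0$.

The control works in rounds of bounded length. After each round every entry $x$ is reset to $\mu\operatorname{sign}x$. Every entry whose sign is read, or which is reset, must have modulus at least $3\mu/4$.

**Lemma 3.8** *A sign automaton whose largest gate always exceeds $q$ can be simulated stably, with confidence $q$ and constant slowdown, by an nnPDA of width two.*

*Proof.* We first remove the resets. Let $M$ bound the length of a round. Choose $\xi>0$, then $M'$, then $\epsilon_1>0$, so that
$$g^M\xi\le\frac\mu8,\qquad f^{M'}([\tfrac\mu2,1])\subset[\mu-\tfrac\xi2,\mu+\tfrac\xi2],\qquad \epsilon_1\sum_{i<M+M'}g^i\le\frac\xi2.$$
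Begin with at least $M'$ no-ops, and replace each reset by $M'$ no-ops. Under stack noise $\epsilon_1$, a round that starts with error at most $\xi$ has error at most $\mu/4$ throughout. All relevant signs are therefore correct, with modulus at least $\mu/2$. The no-ops then restore error at most $\xi$.

We now give the tensors. Use one neuron for each of the $n$ states. The first stack component holds the data, and the second supplies a constant. Write $R=(R_1,R_2,R_3)$, $S=R_1+R_2+R_3\in[1,2]$ and $\kappa=(1-\mu)/2$. Fix a small $\gamma>0$. For each of $p_+,p_-,C_1$, with prescribed value $o_j$ in state $j$, output
$$(1-3\gamma)\frac{R_2}{\kappa}\sum_jo_jQ_j.$$
Put $C_2=R_2\sum_jQ_j$.

On symbol $a$, let $B_i=\Theta\sum_jQ_j\ell_{ija}(R)$. If the stack does not affect whether state $j$ goes to state $i$, take $\ell_{ija}=\pm S$. Otherwise take $\ell_{ija}=\pm(R_1-R_2/(2\kappa))$. The sign is chosen to make $\ell_{ija}$ positive when the transition occurs.

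Assume inductively that $Q$ has stayed within $2\epsilon$ of the correct one-hot vector. The second component pushes a copy of its own top, up to $O(n\epsilon)$. Since $f$ is a contraction near $[-1,-\mu]$, all its entries stay within $O(n\epsilon)$ of $-f^t(1)$. With a long enough initial wait and small $\epsilon$, we thus have $R_2/\kappa\le1+\gamma$ always, and $|R_2/\kappa-1|\le\gamma$ after the wait. During the wait the prescribed outputs are zero.

Take $2n\epsilon\le\gamma$. Then $p_\pm\ge0$ and $p_++p_-\le(1-3\gamma)(1+\gamma)^2\le1$, and likewise $C\in[0,1]^2$. The outputs $p_\pm,C_1$ are within $O(\gamma)$ of their prescribed values. For small $\gamma$ they have confidence $q$, and their errors together with the noise amount to stack noise below $\epsilon_1$.

Finally, $B_i/\Theta$ has the correct sign, with modulus at least $\mu/8-O(n\epsilon)$. A large $\Theta$ puts the next state within $\epsilon$ of the correct vector before noise, which closes the induction. The choices are made in the order $\gamma$, waiting time, $\epsilon$, $\Theta$. ∎

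## 4 Neural Network with Finite or Pushdown Memory

We treat low gain in §4.1. In §4.2 we show that confident gates make the stack forget everything except signs, and in §4.3 we build a pushdown automaton from this.

The following bound is used twice. Suppose that perturbations increase moduli by at most $\epsilon'$, and put $M_0=1$ and $M_{k+1}=f(M_k)+\epsilon'$. Induction in (1) gives
$$\|x_i^t\|_\infty\le M_k\qquad\text{whenever }i,t\ge k. \tag{2}$$

### 4.1 Low gain

**Theorem 4.1** *If $H\le4$, then $\mathcal L(H,q)$ is the class of regular languages.*

*Proof.* Use the noise to round every coordinate toward zero, to a multiple of $\epsilon$. Then (2) holds with $\epsilon'=0$. Since $f(u)<u$ for $u>0$, some $k$ has $f^k(1)<\epsilon$. From time $k$ on, all entries of depth at least $k$ are zero. These runs visit finitely many state-and-stack configurations, so a finite automaton can follow them.

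Conversely, the state update of Lemma 3.8, with only the forms $\pm S$ and with $p_\pm=0$, simulates any finite automaton at any gain. ∎

### 4.2 The pinned stack

Let $g>1$ and $q>q_c$. By Lemma 3.6 we can choose $\beta\in(\mu,1)$ with $f(q\alpha-(1-q)\beta)>\alpha$. By the same lemma we can then choose $\eta>0$ so small that
$$f\big(q(\alpha-\eta)-(1-q)(\beta+\eta)\big)>\alpha+\eta,\qquad f(\beta+\eta)<\beta-\eta, \tag{3}$$
$$g(\beta-\alpha+2\eta)\le\frac{\beta-\alpha}{1-\alpha\beta}, \tag{4}$$
$$\Lambda:=gq\big(1-(\alpha+\eta)^2\big)>1. \tag{5}$$

The *parent* of an updated entry is the input in (1) that has the largest gate. An entry is *settled* if its modulus lies in $[\alpha,\beta]$. Inequalities (3) give the following *trapping property*. If the parent is settled and all three inputs have modulus at most $\beta$, then the new entry is settled and has the parent's sign, even after a perturbation of size $\eta$.

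Settled entries might still carry information in their magnitudes. The next proposition rules this out.

**Proposition 4.2** *(Only signs are remembered) There are $c_*>0$ and $\lambda<1$ with the following property. Let $i\ge N$, and let two stacks be settled with the same signs at depths $i-N,\dots,i+N$. Apply the same $N$ gate triples of confidence $q$ to both, without noise. The resulting entries at depth $i$ differ by at most $c_*\lambda^N$.*

Near $q_c$ the update is not a contraction in the supremum norm, since $f'=1/q_c$ where $f=\alpha$. We use a weighted norm. For an interval $J=(u,v)$, define $\rho_J$ on $J$ by
$$\frac1{\rho_J(z)}=\frac1{z-u}+\frac1{v-z}.$$

**Lemma 4.3** *If $f(J)\subset(\alpha,\beta)$ and $g|J|\le(\beta-\alpha)/(1-\alpha\beta)$, then $f'(z)\rho_J(z)\le\rho_{(\alpha,\beta)}(f(z))$ for all $z\in J$.*

*Proof.* Let $a$ and $b$ be $g$ times the distances from $z$ to the left and right ends of $J$. Put
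$$A=gz-\operatorname{artanh}\alpha,\qquad B=\operatorname{artanh}\beta-gz,\qquad D=A+B.$$
The hypotheses give $a\le A$, $b\le B$ and $a+b\le\tanh D$.

The ratio $(f(z)-\alpha)/(\beta-f(z))$ is a constant multiple of $\sinh A/\sinh B$. Taking its logarithmic derivative turns the claim into
$$\coth A+\coth B\le\frac1a+\frac1b.$$
With $D$ fixed, the left side is convex in $A\in[a,D-b]$. It therefore suffices to treat $A=a$, the case $B=b$ being symmetric. There,
$$\coth a+\coth(D-a)=\frac1{\sinh a\cosh a}\cdot\frac1{1-\tanh a/\tanh D}\le\frac1a\cdot\frac1{1-a/(a+b)}=\frac1a+\frac1b.\qquad∎$$

*Proof of Proposition 4.2.* Let $I=(\alpha-\eta,\beta+\eta)$. Consider one update with settled inputs $x_j$, signs $\sigma_j$ and gates $p_j$. By symmetry assume that the parent is positive.

The point $z=\sum p_jx_j$ lies in the interval $J=\sum p_j\sigma_jI$, which has length $|I|$. If $\theta_j$ is the distance from $x_j$ to the left end of $\sigma_jI$, then $\rho_I(|x_j|)=\theta_j(|I|-\theta_j)/|I|$. This is concave in $\theta_j$, so
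$$\sum_jp_j\rho_I(|x_j|)\le\rho_J(z).$$
By (3) and (4), Lemma 4.3 applies to $J$. Comparing the two terms in the definition of $\rho$ gives $\rho_{(\alpha,\beta)}\le\lambda\rho_I$, with $\lambda=(\beta-\alpha)/(\beta-\alpha+\eta)$. Hence
$$f'(z)\sum_jp_j\rho_I(|x_j|)\le\lambda\,\rho_I(f(z)).$$

Thus the differential of the update contracts the norm $\max_j|dx_j|/\rho_I(|x_j|)$ by $\lambda$. Along the segment joining the two initial stacks, trapping keeps every entry in the dependence cone settled. The weight $\rho_I$ is bounded above and away from zero on $[\alpha,\beta]$. Integrating along the segment proves the claim. ∎

### 4.3 Simulation by a pushdown automaton

**Theorem 4.4** *If $H>4$ and $q\ge q_c(H)$, then $\mathcal L(H,q)$ is the class of deterministic context-free languages.*

*Proof.* A sign automaton simulates a deterministic pushdown automaton with pure pushes and pops, coding stack symbols by sign words of a fixed length. Lemma 3.8 gives one inclusion.

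Now let a network stably recognize $L$ with tolerance $\epsilon\le1$. Move each gate triple a fraction $\epsilon/(4g)$ of the way toward its preferred pure operation. This changes each update by at most $\epsilon/2$. After halving $\epsilon$, we may therefore assume $q>q_c$. We may also assume $\epsilon\le\eta$.

All $\epsilon$-runs give the same answer. It suffices to construct, for each input, one such run that a pushdown automaton can follow.

Since $u-f(u)>\eta$ on $[\beta,1]$, the numbers $M_k$ in (2), with $\epsilon'=\epsilon$, are eventually at most $\beta$. Choose $N$ with
$$M_N\le\beta,\qquad f^N(1)\le\mu+\epsilon,\qquad c_*\lambda^N\le\epsilon,\qquad \Lambda^{N-1}\frac{\epsilon}{2mN}\ge2.$$
Fix a finite grid in $[-1,1]$ of mesh at most $\epsilon/2$ containing $0,\pm\alpha,\pm\beta,\pm1$. Rounding to it keeps settled entries settled.

Divide time into phases of $N$ steps. Let $P$ be the gate sequence of a phase, and let $d$ be its number of preferred pushes minus its number of preferred pops. We maintain three conditions at the end of every phase.

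1. The state and all entries of depth below $7N$ lie on the grid.
2. All entries of depth at least $4N$ are settled, and all but finitely many are negative.
3. Each entry of depth $i\ge7N$ equals the result of applying $P$, without noise, to entries $\pm\mu$ at depths $i-N,\dots,i+N$. The sign used at depth $i'$ is the current sign at depth $i'+d$.

Run the first phase without noise. All entries of depth at least $N$ then equal $-f^N(1)$. Round the state and the first $7N$ cells, and set the other entries to $-\mu$. This establishes the conditions.

*Settling new entries.* In a later phase, add a number $s$ after each step to every entry whose depth lies in $[N,6N)$. We choose $s$ from $mN+1$ equally spaced values in $[0,\epsilon/2]$. Entries stay in range because $f(1)+\epsilon<1$.

These additions cannot reach the top during the phase. So the gates, pushed vectors, states and head moves do not depend on $s$. They depend only on the grid data and the next $N+1$ input symbols. In particular, $P$ ranges over a finite set, and every entry is nondecreasing in $s$.

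By (2) and trapping, entries that start at depth at least $4N$ have settled descendants of the same sign. This covers every final depth of at least $5N$.

Consider one of the $mN$ entries with final depth in $[4N,5N)$. Its chain of parents stays at depths in $[3N,6N)$. Suppose that it ends unsettled for two candidates $s<s'$. By (2) and trapping, the whole chain has modulus below $\alpha$ in both runs. Before each addition its modulus is below $\alpha+\eta$. By monotonicity and (5), the difference $\Delta_t$ between the two chains satisfies
$$\Delta_t\ge\Lambda\Delta_{t-1}+(s'-s),\qquad\Delta_0=0.$$
Then $\Delta_N\ge2$, which is impossible. Each entry therefore excludes at most one candidate. We use the least candidate that remains.

*Ending the phase.* Round the state and the first $7N$ cells. Replace all deeper entries by the values in condition 3. Their dependence cones avoid the additions, so Proposition 4.2 bounds this change by $\epsilon$. Trapping shows that the new values are settled with unchanged signs. We have an $\epsilon$-run, and the three conditions hold again.

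*The automaton.* Its finite control stores $P$, the grid data and $N+1$ symbols of look-ahead. Its stack stores the sign vectors from depth $7N$ downward, with the bottom marker standing for the negative tail.

The next grid data and the choice of $s$ depend only on the finite control and on entries of depth below $8N$. By condition 3, those entries are determined by the finite control and the signs of depth below $10N$. The new sign at each depth $i\ge7N$ is the old sign at depth $i-d$. One phase can thus be simulated by popping at most $3N$ symbols, consulting a finite table, and pushing a bounded word.

This automaton recognizes $L$ followed by the endmarker. Deterministic context-free languages are closed under right quotient by regular languages (Ginsburg and Greibach, 1966), so $L$ is deterministic context-free. ∎

## 5 Neural Network with Array Memory

Throughout §§5.1–5.3, $H>4$ and $q<q_c(H)$. We use the erasure from §3.3 to address registers buried in the stack, and then run a circuit on all blocks of registers at once.

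### 5.1 The array

**Definition 5.1** *(Iterative array, after Cole, 1969)* An iterative array has finite-state cells $0,1,2,\ldots$. Each cell $i\ge1$ starts in a state $\#$ and is updated by $s_i'=\delta(s_{i-1},s_i,s_{i+1})$, where $\delta(\#,\#,\#)=\#$. Cell 0 has its own rule. It sees cell 1 and the scanned input symbol, moves a one-way input head, and decides acceptance.

Iterative arrays recognize exactly the recursively enumerable languages.

Index a stack of width one by height, writing $x_i=u_{h-i}$ when the top has height $h$. A *mixing step* with offset $d$ and weight $\tau\in[0,1-q)$ is the map
$$u_y\mapsto f\big((1-\tau)u_y+\tau u_{y+d}\big).$$
Away from the top, the following gates realize it. In each case the largest gate exceeds $q$.

| Offset $d$ | $(p_+,p_0,p_-)$ | Change of $h$ |
|---|---|---|
| $+1$ | $(\tau,1-\tau,0)$ | $0$ |
| $-1$ | $(0,1-\tau,\tau)$ | $0$ |
| $+2$ | $(\tau,0,1-\tau)$ | $-1$ |
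| $-2$ | $(1-\tau,0,\tau)$ | $+1$ |

Until §5.3 we ignore the top and work with $u\in[-1,1]^{\mathbb Z}$.

**Definition 5.2** *(Attainable map)* A *routine* is a finite sequence of mixing steps. A map defined on a set of arrays is *attainable* if it is a uniform limit of routines on that set.

Routines are Lipschitz, so compositions of attainable maps are attainable. Repeated no-ops show that $u\mapsto\mu\operatorname{sign}u$ is attainable on any set of arrays whose entries are uniformly bounded away from zero.

### 5.2 Buried registers

The even and odd positions of a sign sequence form its two *layers*. A *run* is a maximal constant stretch within one layer.

**Definition 5.3** *(Register and layout)* Fix $k\ge3$ and put $r_j=4^jk$ for $1\le j\le k$. A *register of type $j$* with bit $c\in\{+,-\}$ is formed by interleaving the following words, read upward and starting with the first:
$$w\ \ {+}^{k+1-j}\ \ {-}\ \ {+}\ \ {-}^{k+1-j}\ \ \bar w,$$
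$${-}\ \ {+}^{r_j}\ \ c\ \ {-}^{r_j}\ \ {+}.$$
Here $w$ is a fixed word of length $r_j-k+j$ that begins and ends with $-$ and has no three equal consecutive letters. The word $\bar w$ is $w$ reversed and negated.

A *block* consists of registers of types $1,\dots,k$ in order. A *layout* consists of an infinite tail of $-$, then ${+}{+}{+}$, then infinitely many blocks. We identify a layout $\sigma$ with the array $\mu\sigma$.

A register has length $4r_j+7$, with $c$ at its center. Consecutive centers therefore lie in different layers. Each register begins with ${-}{-}$ and ends with ${+}{+}$, so no run crosses its boundary. The only runs longer than $k$ are the two infinite ones and the two *arms* of each register, which have length $r_j$ or $r_j+1$.

Read $+$ as true. Let $c_1,\dots,c_k$ be the bits of a block, and let $c_0$ be the last bit of the block below.

**Proposition 5.4** *(Instruction set) For all large $k$, each of the following instructions, performed in every block simultaneously, is attainable on layouts:*
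$$c_j\leftarrow+,\qquad c_j\leftarrow-,\qquad c_j\leftarrow c_j\vee c_{j-1},$$
$$c_j\leftarrow c_j\wedge c_{j+1}\ \ (j<k),\qquad c_j\leftarrow c_j\vee c_{j-2}\ \ (j\ge3).$$
*In the lowest block, $c_0$ is an unspecified constant.*

We need two lemmas. The first makes selected entries undecided. The second lets an undecided entry compare its surroundings with a fixed pattern.

Call a position $y$ *$r$-exposed* if $\sigma_{y-2}=\dots=\sigma_{y-2r}=-\sigma_y$.

**Lemma 5.5** *For all large $r$ and every $|v|<\mu$, the following map is attainable on the arrays $\mu\sigma$: put $v\sigma_y$ at each $r$-exposed position, and leave the other entries unchanged.*

*Proof.* Apply $r$ steps with offset $-2$ and weight $\tau>0$. The result at $y$ is an odd function of $\sigma_y,\sigma_{y-2},\dots,\sigma_{y-2r}$, strictly increasing in each argument. Among patterns with $\sigma_y=+$, the exposed one gives the unique least value, namely $E(\tau)=\varphi_{1-\tau}^{\,r}(\mu)$.

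The function $E$ is continuous and strictly decreasing, with $E(0)=\mu$. By §3.3, $E(1-q)<0$ for all large $r$. So $E$ has a zero $\tau_*\in(0,1-q)$.

Since $f^{-n}(v)\to0$, there are $\tau_n\to\tau_*$ with $E(\tau_n)=f^{-n}(v)$ for large $n$. The other patterns with $\sigma_y=+$ then give values bounded below by a positive constant. Use weight $\tau_n$ and append $n$ no-ops. Exposed entries become exactly $v\sigma_y$, and the others converge uniformly to $\mu\sigma_y$. ∎

Next fix an integer $N$ and a number $e\in\{\frac12,\frac32,\dots\}$. Apply $N$ steps with offset $-2$ and weight $\tau$, followed by one step with offset $+1$ and weight $\tau^e$. The result at $y$ is an odd increasing function $\Gamma_\tau$ of the window $(u_{y+o})_{-2N\le o\le1}$.

Give the offsets the distinct *ranks*
$$\nu(-2n)=n,\qquad\nu(1-2n)=e+n\qquad(0\le n\le N).$$
Write $U\prec U'$ if $U'_o-U_o\ge\mu/2$ at the offset of least rank where these windows differ.

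**Lemma 5.6** *Uniformly over windows, $\partial\Gamma_\tau/\partial U_o=\Theta(\tau^{\nu(o)})$ as $\tau\to0$. For each small $\tau$ there is $\gamma>0$ such that $U\prec U'$ implies $\Gamma_\tau(U)\le\Gamma_\tau(U')-\gamma$.*

*Proof.* By the chain rule, the derivative is a sum over finitely many paths. Each term is $\tau^{\nu(o)}$ times factors of the form $1-\tau$, $1-\tau^e$ or $f'(z)$ with $|z|\le1$. These factors lie between positive constants. If the first difference has rank $\nu$, it contributes $\Omega(\tau^\nu)$, while all later differences contribute $O(\tau^{\nu+1/2})$. ∎

*Proof of Proposition 5.4.* We first treat $c_j\leftarrow+$ and the two disjunctions. Apply Lemma 5.5 with $r=r_j$ and a value $|v|\le\mu/2$ to be chosen. Then apply $\Gamma_\tau$ with $e=(r_j+1)/2$ and some $N\ge k+1$.

The $r_j$-exposed positions are those just above a run of length at least $r_j$. They are:

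1. the center $z$ of a register of type $j'\ge j$ whose bit is $-$;
2. the position $z+2$ in such a register when its bit is $+$;
3. the position $z+2r_{j'}+2$ in any register of type $j'\ge j$;
4. the two lowest positions of ${+}{+}{+}$.

Define the *view* from an exposed position $y$ to be its window after Lemma 5.5, multiplied by $-\sigma_y$. The sign at $y$ is reversed if $\Gamma_\tau$ is positive on the view, and kept if it is negative. All views have $-v$ at offset 0 and $\mu$ at the offsets $-2n$ with $1\le n<r_j$.

Call the centers of type $j$ with bit $-$ the *targets*. We claim that $U\prec U'$ whenever $U'$ is the view from a target and $U$ is the view from an exposed position that is not a target.

In cases 2–4 we have $\sigma_{y+1}=\sigma_y$, so $U_1\in\{-\mu,-v\}$, while $U'_1=\mu$. This is the first difference, since $e<r_j$.

In case 1 with $j'>j$, read the odd offsets $1,-1,-3,\dots$. The target sees ${+}{-}{+}^{k+1-j}{-}$, and the other center sees ${+}{-}{+}^{k+1-j'}{-}$. None of these positions is exposed. The first difference favors the target, and its rank is at most $e+k+1<r_j$. This proves the claim.

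We now choose $N$ and a reference view $U^*$ for each instruction.

*For $c_j\leftarrow+$,* take $N=k+1$. All targets have the same view $U^*$.

*For $c_j\leftarrow c_j\vee c_{j-1}$,* choose $N$ so that the preceding center is at offset $1-2N$. The view from a target depends only on $c_{j-1}$. Changing that bit from $-$ to $+$ raises the entry at its center. If that register has type at least $j$, it also raises the entry two places above. Each increase is at least $\mu/2$, and nothing else changes. Let $U^*$ be the view with $c_{j-1}=+$. When $j=1$, the lowest register has one further, fixed view, which we call exceptional.

*For $c_j\leftarrow c_j\vee c_{j-2}$,* choose $N$ so that the center of type $j-2$ is at offset $-2N$. The center of type $j-1$ is then at offset $1-2n$, where
$$N-n=r_{j-1}+r_{j-2}+3=\tfrac5{16}r_j+3<e.$$
So the farther center has the smaller rank. Neither register contains an exposed position, and the views from targets differ only at these two centers. Let $U^*$ be the view with $c_{j-2}=+$ and $c_{j-1}=-$.

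Apart from the exceptional view, the same conclusion holds in all three cases. A view whose sign should be reversed is at least $U^*$ entrywise, and every other view is $\prec U^*$.

As $\tau\to0$, $\Gamma_\tau(U)$ tends uniformly to $f^{N+1}(U_0)$. Fix $\tau$ so small that Lemma 5.6 applies, unexposed positions keep their signs, and $\Gamma_\tau(U^*)$ has opposite signs at $v=\pm\mu/2$. Then
$$0<\Gamma_\tau(U^*)<\gamma$$
holds on a nonempty open set of $v$. For these $v$, exactly the intended signs are reversed.

On the exceptional view, $\Gamma_\tau$ is strictly decreasing in $v$ for small $\tau$, because offset 0 dominates its derivative. We choose $v$ to avoid its zero, if it has one. Only finitely many windows occur, so all results are bounded away from zero. Composing with $u\mapsto\mu\operatorname{sign}u$ completes these three instructions.

For the other two, apply the symmetry $u_y\mapsto-u_{-y}$. It reverses the offsets of mixing steps, reverses the order of the registers, and preserves each register except for negating its bit. The infinite runs now extend upward and expose nothing. The arguments for setting a bit and for reading the adjacent register apply unchanged. Reflected back, they give $c_j\leftarrow-$ and $c_j\leftarrow c_j\wedge c_{j+1}$. ∎

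### 5.3 Equivalence with iterative arrays

**Theorem 5.7** *Let $H>4$ and $q<q_c(H)$. Every iterative array is simulated stably, with confidence $q$ and a bounded number of steps per array step, by an nnPDA of width two.*

*Proof.* We first turn instructions into circuits. Setting or clearing $c_j$ beforehand gives the copies $c_j\leftarrow c_{j-1}$, $c_j\leftarrow c_{j+1}$ and $c_j\leftarrow c_{j-2}$.

Keep a list of values in some registers of a block and leave the others free. The first two copies move values through free registers and duplicate them. The third moves a value past its neighbor, so the list can be permuted. We can also create constants and combine adjacent values by $\vee$ or $\wedge$. Hence any fixed monotone circuit can be evaluated once $k$ is large. To send a value to the next block, move a copy to register $k$, free register 1, and perform $c_1\leftarrow c_0$.

Number the blocks $1,2,\dots$ from the bottom. Let block $b$ hold an array state $a_b$ and a flag that is true only for $b=1$. Store each bit together with its complement. Every function of such codes is computed by a monotone circuit.

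Each block sends its state upward, and then forwards the state it received. Both times, the flagged block replaces what it receives by the code of $\#$. This replacement is monotone in the received bits and the two flag bits, and it works whether or not those received bits form a code. By Proposition 5.4, the update
$$a_b\leftarrow\delta(a_b,a_{b-1},a_{b-2}),\qquad a_0=a_{-1}=\#, \tag{6}$$
is therefore attainable. Fix a routine of $M$ steps that performs it with error at most $\mu/4$.

We now describe a sign automaton. Its finite control holds cell 0 of the array. After $t$ array steps, its stack is a layout cut off after $t+1$ blocks, and block $b$ holds cell $t+2-b$. All further array cells are in state $\#$. An initial round pushes ${+}{+}{+}$ and the flagged block. Each later round does the following, always pushing values $\pm\mu$.

1. Read cell 1 by popping the top block and pushing it back.
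2. Push a block holding the current state of cell 0. Let $h$ be the new height.
3. Push $2M$ further symbols that continue the layout, and run the routine.
4. Pop down to height $h$, and update cell 0 in the finite control.

After $i$ steps of the routine, the stack agrees with the evolving infinite layout at all heights up to $h+2M-2i$. So the top does not affect the entries that are kept. They have the correct signs and modulus at least $3\mu/4$, and pure pops preserve this.

By (6), block $b$ now holds the new state of cell $t+3-b$, as required. The length of a round is bounded, so Lemma 3.8 applies. ∎

**Proposition 5.8** *A language stably recognized in time $T$ by any stack network is recognized by an iterative array in time $O(T)$.*

*Proof.* Round the state and the stack to a finite grid after every step. The gates and pushed vectors then range over finite sets.

Let array cell $i$ compute the rounded $x_i^t$ at time $2t+i$, retaining its previous value and the gates it used. One time unit earlier, cell $i-1$ holds $x_{i-1}^{t-1}$ and the gates of step $t$, and cell $i+1$ holds $x_{i+1}^{t-1}$. The state $\#$ represents the initial value $-1$. Each cell starts one time unit after its predecessor and then acts at every second time unit. Cell 0 also runs the controller. ∎

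### 5.4 The classification

Theorems 4.1, 4.4 and 5.7 and Proposition 5.8 together answer our question.

**Theorem 5.9** *For every $H>0$ and $1/3\le q<1$,*
$$\mathcal L(H,q)=\begin{cases}\text{the regular languages}&\text{if }H\le4,\\ \text{the deterministic context-free languages}&\text{if }H>4,\ q\ge q_c(H),\\ \text{the recursively enumerable languages}&\text{if }H>4,\ q<q_c(H).\end{cases}$$
*In the last case, stable networks and iterative arrays recognize the same languages in time $O(T)$, for every time bound $T\ge1$. All these statements remain true if only nnPDAs of width two are allowed.*

The last regime is provably faster than Turing machines. In *on-line multiplication*, two binary integers arrive least significant bits first. The $i$th bit of their product must be output before the next pair of bits is read.

**Theorem 5.10** *(Atrubin, 1965; Paterson, Fischer and Meyer, 1974) A one-dimensional iterative array performs on-line multiplication in constant time per bit. Every multitape Turing machine needs $\Omega(n\log n)$ steps for on-line multiplication of $n$-bit integers.*

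The simulation in Theorem 5.7 keeps cell 0 in the controller, so the array's outputs can be read from the state neurons.

**Corollary 5.11** *For $H>4$ and $q<q_c(H)$, an nnPDA with one stack performs on-line multiplication stably, with confidence $q$, in $O(n)$ steps. No multitape Turing machine simulates it on-line with constant slowdown.*

## 6 Discussion and Complexity

The threshold is easy to compute: $q_c(8)\approx0.837$, $q_c(20)\approx0.676$ and $q_c(100)\approx0.550$. As $H\to\infty$, Lemma 3.6 gives $1-\alpha\sim1/g$, and hence
$$q_c(H)=\frac12+\frac{1+\ln(H/2)}{H}+o(1/H).$$
At high gain, little more than a majority for one operation confines every stable network to deterministic context-free languages.

Time here counts recurrent steps, as it does in Stogin et al. Each step updates the whole stack in parallel, and Corollary 5.11 shows that this parallel work can be put to use. Their two-stack construction follows a Turing machine step by step, so the lower bound of Theorem 5.10 applies to it.

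The slowdown and noise tolerance in Theorem 5.7 are independent of the input and of the running time. They depend on $H$, $q$ and the simulated array, and our construction gives very poor values for them. We make no claim that training finds such networks. The classification also assumes convex gates and bounded noise.

## 7 Conclusion

For $H>4$, stability and confidence $q$ confine a neural stack to the power of a pushdown automaton exactly when $q\ge q_c(H)$. This is also the condition under which a single stored bit survives repeated mixing with its neighbor. When it fails by any amount, a fixed controller can run an arbitrary iterative array inside the stack. For $H\le4$, the stack adds nothing to a finite automaton.

## References

A. J. Atrubin. A one-dimensional real-time iterative multiplier. *IEEE Trans. Electronic Computers* EC-14, 1965.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

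R. Carretero-González, D. K. Arrowsmith and F. Vivaldi. One-dimensional dynamics for travelling fronts in coupled map lattices. *Phys. Rev. E* 61, 2000. arXiv:chao-dyn/9904008.

M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8, 1996.

S. Chung and H. Siegelmann. Turing completeness of bounded-precision recurrent neural networks. *NeurIPS*, 2021.

S. N. Cole. Real-time computation by $n$-dimensional iterative arrays of finite-state machines. *IEEE Trans. Computers* C-18, 1969.

B. DuSell and D. Chiang. The surprising computational power of nondeterministic stack RNNs. *ICLR*, 2023. arXiv:2210.01343.

S. Ginsburg and S. Greibach. Deterministic context free languages. *Information and Control* 9, 1966.

L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.

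A. Joulin and T. Mikolov. Inferring algorithmic patterns with stack-augmented recurrent nets. *NeurIPS*, 2015.

B. Kaszás, S. Roy and M. Murray. Length generalisation failure in differentiable stacks. arXiv:2612.16736, 2026.

J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.* 47, 1987.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10, 1998.

N. Ollinger. Intrinsically universal cellular automata. arXiv:0906.3213, 2009.

C. W. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *J. ACM* 43, 1996.

M. S. Paterson, M. J. Fischer and A. R. Meyer. An improved overlap argument for on-line multiplication. *SIAM–AMS Proceedings* 7, 1974.

J. I. Seiferas. Iterative arrays with direct central control. *Acta Informatica* 8, 1977.

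H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

J. Stogin, A. Mali and C. L. Giles. A provably stable neural network Turing Machine. arXiv:2006.03651, 2020.
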